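\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{Defn}{Definition}
\newtheorem{remark}{\textbf{Remark}}

\begin{document}
\begin{frontmatter}

\title{Reversal of Cost Rankings in Infinite Horizon LQG-GMFGs with a Common Initial Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Nash values of the nodes are followed through time in the driftless infinite horizon linear quadratic Gaussian (LQG) Graphon Mean Field Game (GMFG) with a common nonzero initial mean. On any graphon of edge density below one, every node is shown to minimize some positively weighted time integral of these continuation values. Hence two nodes either have equal values at all times or each is strictly cheaper at some time, and every node at which the graphon is differentiable is at some time a stationary cost node. For graphons of rank at most $L$ with degrees at most a fixed $\Delta<1$, the worst case waiting time for these events is $2L/\kappa_0+O(\sqrt L)$, where $\kappa_0$ is the closed loop decay rate of an isolated agent. When the links of one node dominate those of another, the better connected node starts cheaper and the order reverses exactly once.
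\end{abstract}

\end{frontmatter}

\section{INTRODUCTION}

This paper concerns the way equilibrium costs depend on location in Graphon Mean Field Games; see \cite{CH18,CH21} for the general theory and \cite{ACL22,GCH23} for linear quadratic models. Nodes at which the value is stationary in the node index were introduced in \cite{FCH21}. For the infinite horizon game, \cite{FGC22} relate local minima of the Nash value to local maxima of the degree, for finite rank graphons under further spectral conditions, and \cite{FGCH24} give sufficient conditions for local minimality. Comparisons of value functions by convex ordering appear in \cite{CDX26}.

The infinite horizon works compare nodes at time zero. But the game can be restarted at any time from the distributions then reached, and this produces a new Nash value at each node. We ask whether a low cost node stays a low cost node. To our knowledge the question has not been considered. For a common nonzero initial mean and edge density below one, the answer is as follows.
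\begin{enumerate}
\item Every strict comparison between two nodes is reversed at some other time, and every node at which the graphon is differentiable is stationary at some time (Proposition~\ref{p:main}). No rank, connectivity or eigenfunction condition is needed.
\item For rank at most $L$ and degrees at most $\Delta<1$, the worst case waiting time is linear in $L$, and its leading constant is found exactly (Propositions~\ref{p:upper} and~\ref{p:lower}).
\item Nodes with nested links change order exactly once. After an explicit time, cost is \emph{positively} correlated with degree on every irregular graphon (Propositions~\ref{p:nested} and~\ref{p:cov}).
\end{enumerate}
The main step is to construct, for any given node, a weighting of time under which that node is the best one. Looking for a criterion that makes a given outcome optimal is a classical idea, found in the welfare weights of \cite{N60} and the inverse problem of \cite{K64}. The point here is that the equilibrium equations make the weights positive.

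The model is that of \cite{FGC22}. It describes large clusters of agents at the nodes of a large dense graph, whose limit is a graphon, that is, a symmetric measurable function $g:[0,1]^2\to[0,1]$ (see \cite{L12}). The representative agent at node $\alpha\in[0,1]$ has dynamics
\begin{equation}\label{e:dyn}
dx^\alpha_t=bu^\alpha_t\,dt+\sigma\,dw^\alpha_t,\qquad x^\alpha_0\sim\mathcal N(m^\alpha,\nu^2),
\end{equation}
where $b\ne0$ and $w^\alpha$ is a Brownian motion independent of $x_0^\alpha$. With $r,\rho>0$, its cost is
\begin{equation}\label{e:cost}
\mathbb E\int_0^\infty e^{-\rho t}\big[r(u^\alpha_t)^2+(x^\alpha_t-z^\alpha_t)^2\big]dt .
\end{equation}
We write $(gF)(\alpha)=\int_0^1g(\alpha,\beta)F(\beta)d\beta$. The degree is $\delta=g1$, and the edge density is $\bar\delta=\int_0^1\delta(\alpha)d\alpha$.

\section{The LQG-GMFG Problem and its Continuation Values}

\subsection{Infinite Horizon Equilibrium}

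Controls are progressively measurable and satisfy $\mathbb E\int_0^\infty e^{-\rho t}u_t^2dt<\infty$. An equilibrium is a bounded measurable flow $z^\alpha_t$, continuous in $t$, for which the optimal pairs $(x^{\alpha,o},u^{\alpha,o})$ of \eqref{e:dyn}--\eqref{e:cost} satisfy
\[
z^\alpha_t=\int_0^1g(\alpha,\beta)\,\mathbb E[x^{\beta,o}_t]\,d\beta\qquad\text{for all }\alpha,t .
\]

\begin{Defn}[Continuation Value]
The value of node $\alpha$ at time $t\ge0$ is
\[
J_t(\alpha)=\mathbb E\int_t^\infty e^{-\rho(\tau-t)}\big[r(u^{\alpha,o}_\tau)^2+(x^{\alpha,o}_\tau-z^\alpha_\tau)^2\big]d\tau .
\]
The node is stationary at time $t$ if $\partial_\alpha J_t(\alpha)=0$.
\end{Defn}

Thus $J_0$ is the usual Nash value, and $J_t$ is the Nash value of the game restarted at time $t$.

\textbf{Assumption (A1)} The edge density satisfies $\bar\delta<1$.

\textbf{Assumption (A2)} There is $m\neq0$ with $m^\alpha=m$ for all $\alpha$.

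Assumption (A1) excludes only the case $g=1$ a.e., and is equivalent to all eigenvalues of $g$ being less than $1$. Set $c=b^2/r$ and
\[
\kappa(\lambda)=\sqrt{\frac{\rho^2}{4}+c(1-\lambda)}-\frac\rho2,\qquad \kappa_0=\kappa(0).
\]
Then $\kappa_0(\kappa_0+\rho)=c$, and $\pi=\kappa_0/c$ is the positive root of the Riccati equation $c\pi^2+\rho\pi=1$. The binomial series gives $\kappa(\lambda)=\kappa_0-\sum_{n\ge1}a_n\lambda^n$ for $|\lambda|\le1$, with $a_n>0$ and $\sum a_n=\kappa_0$. On bounded measurable functions with the supremum norm, define
\[
G=\sum_{n\ge1}a_ng^{n-1},\qquad B=gG,\qquad K=\kappa_0I-B .
\]
Multiplication of power series gives
\begin{equation}\label{e:K}
K^2+\rho K=c(I-g).
\end{equation}
We have $\|g\|\le1$ and $\|g^2\|=\sup g\delta\le\bar\delta$, so (A1) implies $\|B\|<\kappa_0$. Fix $0<\gamma_0<\kappa_0-\|B\|$. The operator $e^{-tK}=e^{-\kappa_0t}e^{tB}$ preserves positivity and has norm at most $e^{-\gamma_0t}$. Put
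\[
X_t=e^{-tK}1,
\]
and write $X^\alpha$ for the path $t\mapsto X_t(\alpha)$.

Let $\mathbb X$ be the Banach space of $C^2$ functions on $[0,\infty)$ with finite norm $\sup_te^{\gamma_0t}(|\phi|+|\dot\phi|+|\ddot\phi|)$. For $\phi,\psi\in\mathbb X$ define
\[
v[\phi]=-\dot\phi,\qquad y[\phi]=(\ddot\phi-\rho\dot\phi)/c,
\]
\[
Q_t(\phi,\psi)=\int_t^\infty e^{-\rho(\tau-t)}\Big(\frac{v[\phi]v[\psi]}{c}+y[\phi]y[\psi]\Big)d\tau .
\]
The next proposition is an operator form of the solution in \cite{FGC22}, valid at every node and in any rank.

\begin{prop}\label{p:eq}
Let (A1)--(A2) hold. There is a unique equilibrium. It satisfies $\mathbb E[x^{\alpha,o}_t]=mX_t(\alpha)$ and
\begin{equation}\label{e:J}
J_t(\alpha)=N_t+m^2Q_t(X^\alpha,X^\alpha),
\end{equation}
where $N_t$ does not depend on $\alpha$.
\end{prop}

\begin{pf}
By LQG tracking theory (see \cite{HCM07}), the best response to a bounded continuous $z$ is $u=-(b/r)(\pi x+s)$, where
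\[
s_t=-\int_t^\infty e^{-(\kappa_0+\rho)(\tau-t)}z_\tau\,d\tau .
\]
The mean solves $\dot{\bar x}=-\kappa_0\bar x-cs$. Thus $\bar x=me^{-\kappa_0t}+\mathcal Rz$, where the linear map $\mathcal R$ acts on the time variable only and has supremum norm at most $c/(\kappa_0(\kappa_0+\rho))=1$. The difference $D$ of two equilibria satisfies $D=g\mathcal RD=g^2\mathcal R^2D$, so it vanishes.

By \eqref{e:K}, $B(K+(\kappa_0+\rho)I)=cg$. Hence $z=mgX$ gives $s=-(m/c)BX$ and $\bar x=mX$, and is an equilibrium. Its mean control is $-mv[X^\alpha]/b$ and, by \eqref{e:K}, its mean tracking error is $my[X^\alpha]$. The centred state $\tilde x$ solves $d\tilde x=-\kappa_0\tilde x\,dt+\sigma dw^\alpha$ and the centred control is $-(b/r)\pi\tilde x$. Their laws do not depend on $\alpha$, which gives \eqref{e:J}. \qed
\end{pf}

\subsection{Properties of the Mean Paths}

Variation of constants in $\dot X=-\kappa_0X+BX$ gives
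\begin{equation}\label{e:row}
X_t=e^{-\kappa_0t}+gY_t,\qquad Y_t=\int_0^te^{-\kappa_0(t-\tau)}GX_\tau\,d\tau .
\end{equation}
The paths $t\mapsto Y_t(\beta)$ are bounded in $\mathbb X$ uniformly in $\beta$. So $X^\alpha\in\mathbb X$ is a continuous affine function of the row $g(\alpha,\cdot)\in L^1([0,1])$. We call $g$ (twice) differentiable at $\alpha$ if the map $\alpha\mapsto g(\alpha,\cdot)\in L^1$ is. The maps $\alpha\mapsto X^\alpha$ and $\alpha\mapsto J_t(\alpha)$ then have the same property.

There is a second expression for $Q_t$. Let $p[\phi]=\kappa_0v+\dot v$, where $v=v[\phi]$. Since $cy=\rho v-\dot v$, we have
\[
cv^2+c^2y^2-p^2=(\kappa_0+\rho)(\rho v^2-2v\dot v).
\]
Integration and polarization give
\begin{equation}\label{e:Q2}
\begin{aligned}
c^2Q_t(\phi,\psi)={}&(\kappa_0+\rho)\,v[\phi]_t\,v[\psi]_t\\
&+\int_t^\infty e^{-\rho(\tau-t)}p[\phi]\,p[\psi]\,d\tau .
\end{aligned}
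\end{equation}
An isolated node has the path $X^{\rm iso}_t=e^{-\kappa_0t}$, for which $p=0$. Therefore
\begin{equation}\label{e:iso}
Q_t(X^{\rm iso},\phi)=-c^{-1}e^{-\kappa_0t}\dot\phi(t).
\end{equation}

\begin{prop}\label{p:signs}
Let (A1) hold, and put $v_t=KX_t$, $y_t=(I-g)X_t$ and $k_t=gv_t$. At every node, $v_t>0$ for $t\ge0$, $y_t>0$ for $t>0$, and
\begin{gather}
v\le\kappa_0X,\qquad (1-\bar\delta)v\le\kappa_0y+k,\label{e:ineq}\\
\dot y=k-v,\qquad \frac{d}{dt}\big(e^{-\rho t}k_t\big)=-ce^{-\rho t}gy_t .\label{e:ode}
\end{gather}
\end{prop}

\begin{pf}
We have $v_t=e^{-tK}K1$ and $\gamma_0<K1\le\kappa_0$, so $0<v\le\kappa_0X$. Next, $y_0=1-\delta\ge0$ and $y_0+gy_0=1-g\delta\ge1-\bar\delta$. Hence, for $t>0$,
\[
y_t\ge e^{-\kappa_0t}(y_0+a_1t\,gy_0)>0,
\]
and also $y+gy\ge(1-\bar\delta)X$. By \eqref{e:K}, $cy=(\kappa_0+\rho)v-Bv$, so $\kappa_0y\le v$. It follows that
\[
(1-\bar\delta)v\le\kappa_0(y+gy)\le\kappa_0y+k .
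\]
Finally, \eqref{e:ode} follows from $\dot X=-v$ and $\dot v-\rho v=-cy$. \qed
\end{pf}

\section{Reversal of Cost Rankings and Stationary Nodes}

Every mean path travels from $1$ to $0$, so a node that moves more slowly than another at first must move faster later. This alone does not compare their values, because the cost is quadratic in the speed and also contains the tracking error. The following identity supplies the comparison.

\begin{prop}\label{p:weight}
Let (A1) hold. Let $P=(X^\alpha+X^\beta)/2$, where $\alpha=\beta$ is allowed, and let $t_0\ge0$. There is a locally finite positive measure $\omega$ on $[t_0,\infty)$, with a strictly positive density on $(t_0,\infty)$, such that
\begin{equation}\label{e:key}
\int Q_t(P,\phi)\,\omega(dt)=\phi(t_0)\qquad\text{for all }\phi\in\mathbb X .
\end{equation}
The integral converges absolutely.
\end{prop}

\begin{pf}
Here $v,y,k$ denote averages over the nodes $\alpha$ and $\beta$. The relations of Proposition~\ref{p:signs} are linear and pass to these averages.

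\textit{Step 1 (construction).} For $t_0<\tau\le t$ put
\begin{align*}
\Gamma(\tau,t)&=\exp\Big(-\int_\tau^t\frac ky\Big),\\
\Omega_t&=\int_{t_0}^te^{-\rho(t-\tau)}\frac{\Gamma(\tau,t)}{y_\tau}\,d\tau,\qquad U_t=y_t\Omega_t .
\end{align*}
Since $k=\dot y+v$,
\[
U_t=\int_{t_0}^te^{-\rho(t-\tau)}\exp\Big(-\int_\tau^t\frac vy\Big)d\tau\le\min\{t-t_0,1/\rho\}.
\]
In particular $\Omega$ is finite. Differentiation gives the two equivalent equations
\begin{equation}\label{e:Om}
y(\dot\Omega+\rho\Omega)=1-k\Omega,\qquad \dot U+\rho U+v\Omega=1 .
\end{equation}

\textit{Step 2 (positivity).} We claim that $k_t\Omega_t<1$ for $t>t_0$. If both nodes have degree zero, then $k=0$. Otherwise $e^{-\rho t}k_t$ is strictly decreasing by \eqref{e:ode}, and
\[
k_t\Omega_t<\int_{t_0}^t\frac{k_\tau}{y_\tau}\Gamma(\tau,t)\,d\tau=\int_{t_0}^t\partial_\tau\Gamma(\tau,t)\,d\tau\le1 .
\]
By \eqref{e:Om}, the positive function $e^{\rho t}\Omega_t$ is strictly increasing. Let $\omega$ have the atom $c\Omega_{t_0+}$ at $t_0$ and the density
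\begin{equation}\label{e:dens}
c\,(1-k_t\Omega_t)/y_t>0
\end{equation}
on $(t_0,\infty)$. The atom is zero when $y_{t_0}>0$. By \eqref{e:Om}, for $\tau>t_0$,
\begin{equation}\label{e:cum}
\int_{[t_0,\tau]}e^{-\rho(\tau-t)}\omega(dt)=c\,\Omega_\tau .
\end{equation}

\textit{Step 3 (the identity).} The functions $y\Omega$ and $k\Omega$ are bounded, and so is $v\Omega$ by \eqref{e:ineq}. This gives absolute convergence. By Fubini's theorem, \eqref{e:cum} and \eqref{e:Om},
\begin{align*}
\int Q_t(P,\phi)\,\omega(dt)&=\int_{t_0}^\infty\big(-v\Omega\dot\phi+U(\ddot\phi-\rho\dot\phi)\big)d\tau\\
&=\int_{t_0}^\infty\frac{d}{d\tau}\big(U\dot\phi-\phi\big)d\tau=\phi(t_0),
\end{align*}
because $U$ is bounded and $U_{t_0+}=0$. \qed
\end{pf}

Write $\omega_\alpha$ for the measure obtained with $P=X^\alpha$ and $t_0=0$.

\begin{Defn}[Walk Equivalence]
Nodes $\alpha$ and $\beta$ are walk equivalent if $(g^n1)(\alpha)=(g^n1)(\beta)$ for all $n\ge1$.
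\end{Defn}

This holds if and only if $X^\alpha=X^\beta$. Indeed, $e^{-tK}$ is a power series in $g$, and conversely $g^n1$ is the value at $t=0$ of $(1-(\partial_t^2-\rho\partial_t)/c)^nX_t$. Nodes of different degrees are never walk equivalent.

\begin{prop}[Main Result]\label{p:main}
Let (A1)--(A2) hold, and let $\alpha$ be any node.
\begin{enumerate}
\item[(i)] For every node $\beta$,
\[
\int\big(J_t(\beta)-J_t(\alpha)\big)\,\omega_\alpha(dt)\in[0,+\infty],
\]
and the integral is zero exactly when $\beta$ is walk equivalent to $\alpha$.
\item[(ii)] If $\alpha$ and $\beta$ are walk equivalent, then $J_t(\alpha)=J_t(\beta)$ for all $t$. Otherwise $t\mapsto J_t(\alpha)-J_t(\beta)$ takes both strictly positive and strictly negative values.
\item[(iii)] If $g$ is differentiable at $\alpha$, then $\alpha$ is stationary at some time $t>0$.
\item[(iv)] Suppose that $g$ is twice differentiable at $\alpha$, that $\alpha$ is stationary at all times, and that $\partial^2_\alpha J_0(\alpha)>0$. Then $\alpha$ is a strict local maximum of $J_t$ for some $t>0$.
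\end{enumerate}
In particular, unless the degree is constant, no node has minimal cost at all times.
\end{prop}

\begin{pf}
Let $\phi=X^\beta-X^\alpha$, so that $\phi(0)=0$. By \eqref{e:J},
\[
J_t(\beta)-J_t(\alpha)=2m^2Q_t(X^\alpha,\phi)+m^2Q_t(\phi,\phi).
\]
The first term has $\omega_\alpha$-integral zero by \eqref{e:key}. By \eqref{e:cum}, the integral of the second is
\[
m^2\int_0^\infty\Omega\,\big(\dot\phi^2+c\,y[\phi]^2\big)d\tau,
\]
which is positive unless $\phi=0$. This proves (i). Applying (i) with the two nodes in both orders proves (ii).

For (iii), take $\phi=\partial_\alpha X^\alpha$, which again vanishes at $t=0$. The function $\partial_\alpha J_t(\alpha)=2m^2Q_t(X^\alpha,\phi)$ is continuous in $t$ and has $\omega_\alpha$-integral zero. So it has a zero in $(0,\infty)$.

If this function vanishes for all $t$, then \eqref{e:key} with arbitrary $t_0$ gives $\phi=0$. In that case $\partial_\alpha^2J_t(\alpha)=2m^2Q_t(X^\alpha,\partial_\alpha^2X^\alpha)$, which also has $\omega_\alpha$-integral zero. Being positive near $t=0$, it is negative at some later time. This proves (iv). \qed
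\end{pf}

\section{Reversal Times for Finite Rank Graphons}

\textbf{Assumption (A3)} There is $\Delta\in(0,1)$ such that $\delta(\alpha)\le\Delta$ for all $\alpha$.

\textbf{Assumption (A4)} The graphon has rank at most $L$, where $L\ge1$. That is, with orthonormal $f_\ell$ and for all $\alpha,\beta$,
\[
g(\alpha,\beta)=\sum_{\ell=1}^L\lambda_\ell f_\ell(\alpha)f_\ell(\beta).
\]

Assumption (A3) implies (A1). Under (A3)--(A4) we have $|\lambda_\ell|\le\Delta$, $\sum\lambda_\ell^2\le1$, and
\begin{equation}\label{e:rank}
X^\alpha_t=e^{-\kappa_0t}+\sum_{\ell=1}^L\langle1,f_\ell\rangle f_\ell(\alpha)\big(e^{-\kappa(\lambda_\ell)t}-e^{-\kappa_0t}\big).
\end{equation}

\begin{prop}[Upper Bound]\label{p:upper}
There is a constant $A$, depending only on $\Delta,\rho,c$, with the following property. Let (A2)--(A4) hold and put
\[
T=\frac{2L}{\kappa_0}+A\sqrt L .
\]
If $\alpha$ and $\beta$ are not walk equivalent, then $J_t(\alpha)-J_t(\beta)$ takes both strict signs on $[0,T]$. Every node at which $g$ is differentiable is stationary at some time in $[0,T]$.
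\end{prop}

\begin{pf}
Constants $C$ depend only on $\Delta,\rho,c$. For a pair of nodes take $P=(X^\alpha+X^\beta)/2$ and $\phi=X^\alpha-X^\beta$. For a single node take $P=X^\alpha$ and $\phi=\partial_\alpha X^\alpha$. In both cases $\phi(0)=0$, and the function in question is $2m^2Q_t(P,\phi)$. We assume that it does not take both strict signs on $[0,T]$, and we prove that $\phi=0$.

\textit{Step 1 (size of the weights).} Let $M=\kappa_0/(1-\Delta)$ and $\gamma=c/M$. By (A3), $(1-\Delta)X\le y\le X$. Since $k\le\kappa_0gX\le\kappa_0X$, we obtain $k\le M\,gy$ and $k\le My$. In the notation of Proposition~\ref{p:weight}, these bounds and \eqref{e:ode} give
\[
e^{-\rho(t-\tau)}k_t\le e^{-\gamma(t-\tau)}k_\tau,\qquad\Gamma(\tau,t)\ge e^{-M(t-\tau)} .
\]
An integration by parts now yields
\[
k_t\Omega_t\le\int_{t_0}^te^{-\gamma(t-\tau)}\partial_\tau\Gamma(\tau,t)\,d\tau\le\frac{M}{M+\gamma}.
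\]
So for every $t_0$ the measure $\omega$ has no atom, and its density \eqref{e:dens} lies between $1/(CP_t)$ and $C/P_t$.

\textit{Step 2 (the tail controls $\phi$).} Put $d_t=Q_t(P,\phi)/P_t$. Identity \eqref{e:key} with $t_0=0$, together with the sign assumption, gives $\int_0^T|d|\le C\int_T^\infty|d|$. The same identity with arbitrary $t_0$ gives $\|\phi\|_\infty\le C\int_0^\infty|d|$. Since $P$ decreases and $v[P],y[P]\le CP$, we also have
\[
|d_t|\le C\int_t^\infty e^{-\rho(\tau-t)}\big(|\dot\phi|+|\ddot\phi|\big)d\tau .
\]
Together these estimates give
\begin{equation}\label{e:tail}
\|\phi\|_\infty\le C\int_T^\infty\big(|\dot\phi|+|\ddot\phi|\big)dt .
\end{equation}

\textit{Step 3 (exponential sums).} Let $\mu_j$ be the distinct numbers among $\kappa_0,\kappa(\lambda_1),\dots,\kappa(\lambda_L)$. They lie in $[\kappa(\Delta),\kappa(-\Delta)]$. Let $\mathcal S$ be the span of the functions $e^{-\mu_jt}$. By \eqref{e:rank} it contains $\phi$ and its time derivatives. For $\psi\in\mathcal S$ and $0<\eta<\kappa(\Delta)$, with norms in $L^2(0,\infty)$,
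\begin{align}
\|\dot\psi\|_2&\le2\Big(\sum_j\mu_j\Big)\|\psi\|_2,\label{e:markov}\\
\|e^{\eta t}\psi\|_2&\le\Pi\,\|\psi\|_2,\qquad\Pi=\prod_j\frac{\mu_j+\eta}{\mu_j-\eta}.\label{e:range}
\end{align}
Inequalities of these two types are classical (see \cite{BE95,MS85}). We include the short proofs.

In the Gram--Schmidt basis $(e_j)$ of the exponentials, differentiation has a triangular matrix $D$ with diagonal entries $-\mu_j$. Integration by parts gives $D_{ij}+D_{ji}=-e_i(0)e_j(0)$. Hence $e_j(0)^2=2\mu_j$ and $|D_{ij}|\le2\sqrt{\mu_i\mu_j}$, which proves \eqref{e:markov}.

Let $\hat\psi$ be the Laplace transform of $\psi$. The rational function
\[
F(\xi)=\hat\psi(\xi)\prod_j\frac{\mu_j+\xi}{\mu_j-\xi}
\]
vanishes at infinity and has no pole in $\mathrm{Re}\,\xi\le0$. It thus belongs to the Hardy space $H^2$ of the left half plane, and its $L^2$ norm on $\mathrm{Re}\,\xi=-\eta$ is at most its $L^2$ norm on $\mathrm{Re}\,\xi=0$. On the first line $|\hat\psi|\le\Pi|F|$, and on the second $|\hat\psi|=|F|$. Plancherel's theorem gives \eqref{e:range}.

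\textit{Step 4 (conclusion).} Take $\eta=\kappa(\Delta)L^{-1/3}/2$. The function $1/\kappa$ is Lipschitz on $[-\Delta,\Delta]$ and $\sum|\lambda_\ell|\le\sqrt L$, so
\[
\sum_j\frac1{\mu_j}\le\frac L{\kappa_0}+C\sqrt L .
\]
For $0\le x\le1/2$ we have $\log\frac{1+x}{1-x}\le2x+x^3$. Therefore
\[
\Pi e^{-\eta T}\le2\exp\big(-(A-C)\eta\sqrt L\big).
\]
Apply the Cauchy--Schwarz inequality in \eqref{e:tail}, then \eqref{e:range} and \eqref{e:markov}. For $A\ge1$ this gives
\begin{align*}
\|\phi\|_2&\le\sqrt T\,\|\phi\|_\infty+\Pi e^{-\eta T}\|\phi\|_2\\
&\le\big(1+CL^2\sqrt{T/\eta}\big)\,\Pi e^{-\eta T}\|\phi\|_2\\
&\le C\sqrt A\,L^3e^{-(A-C)\kappa(\Delta)L^{1/6}/2}\,\|\phi\|_2 .
\end{align*}
If $A$ is large enough, the last coefficient is below $1$ for every $L\ge1$. Hence $\phi=0$. \qed
\end{pf}

Let $\zeta_n$ be the largest zero of the Laguerre polynomial $\mathcal L_n$, the polynomial of degree $n$ orthogonal to lower degrees for the weight $e^{-x}$ on $[0,\infty)$. It is known that $\zeta_n=4n+O(n^{1/3})$; see \cite[Sections 6.32 and 8.9]{S75}.

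\begin{prop}[Lower Bound]\label{p:lower}
Let (A2) hold. Fix $\Delta,\alpha_0\in(0,1)$ and $L\ge1$. Let $n=\lceil L/2\rceil$ and $0<T<\zeta_n/\kappa_0$. There is a smooth positive graphon satisfying (A3)--(A4) for which
\[
\partial_\alpha J_t(\alpha)<0\qquad\text{for all }t\in[0,T],\ \alpha\in[0,\alpha_0].
\]
\end{prop}

\begin{pf}
\textit{Step 1 (a slowly turning exponential sum).} Put $R(x)=\mathcal L_n(x)/(\zeta_n-x)$ and
\[
\Lambda(x)=(\kappa_0T-x)R(x)^2+(\zeta_n-\kappa_0T)\int_0^\infty R(u)^2e^{-u}du .
\]
This polynomial has degree $2n-1\le L$ and is positive on $[0,\kappa_0T]$. Since $\mathcal L_n$ is orthogonal to $R$, we have $\int_0^\infty\Lambda(x)e^{-x}dx=0$. Therefore
\[
\int_0^t\Lambda(\kappa_0\tau)e^{-\kappa_0\tau}d\tau=e^{-\kappa_0t}S(t),
\]
where $S$ is a polynomial of degree at most $L$ with $S(0)=0$. For all small $h>0$, the function
\[
\phi(t)=e^{-\kappa_0t}S\Big(\frac{e^{ht}-1}{h}\Big)=\sum_{j=1}^Lc_j\big(e^{-(\kappa_0-jh)t}-e^{-\kappa_0t}\big)
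\]
still has $\dot\phi>0$ on $[0,T]$. Here the $c_j$ are real numbers depending on $h$.

\textit{Step 2 (the graphon).} Choose smooth orthonormal functions $f_1,\dots,f_L\ge0$ with disjoint compact supports in $(\alpha_0,1)$. Define $\lambda_j>0$ by $\kappa(\lambda_j)=\kappa_0-jh$. Fix $h$ so small that Step 1 applies and $\sum_j\lambda_jf_j(\alpha)f_j(\beta)\le\Delta/2$. Let $\psi_j(\alpha)=c_0+c_j\alpha/\langle1,f_j\rangle$, with $c_0$ large enough that all $\psi_j$ are positive on $[0,1]$. Put
\[
g_\eta(\alpha,\beta)=\sum_{j=1}^L\lambda_j\,(f_j+\eta\psi_j)(\alpha)\,(f_j+\eta\psi_j)(\beta).
\]
For small $\eta>0$ this graphon is smooth, positive, bounded by $\Delta$ and of rank at most $L$. Let $Y^\eta$ be its function $Y$ in \eqref{e:row}. For $\alpha\le\alpha_0$,
\[
X^\alpha_t=e^{-\kappa_0t}+\eta\sum_j\psi_j(\alpha)\,\lambda_j\langle f_j+\eta\psi_j,Y^\eta_t\rangle .
\]
As $\eta\to0$, the operators $B$ and $G$ converge in norm. So $Y^\eta\to Y^0$, with two time derivatives, boundedly and locally uniformly in $t$. Also, by \eqref{e:row} and \eqref{e:rank} for $g_0$,
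\[
\lambda_j\langle f_j,Y^0_t\rangle=\langle1,f_j\rangle\big(e^{-\kappa(\lambda_j)t}-e^{-\kappa_0t}\big).
\]
Thus $X^\alpha\to X^{\rm iso}$ and $\eta^{-1}\partial_\alpha X^\alpha\to\phi$ in the same sense, uniformly in $\alpha\le\alpha_0$. By dominated convergence and \eqref{e:iso},
\[
\eta^{-1}\partial_\alpha J_t(\alpha)\longrightarrow-\frac{2m^2}{c}e^{-\kappa_0t}\dot\phi(t)<0,
\]
uniformly on $[0,T]\times[0,\alpha_0]$. \qed
\end{pf}

In this example no node of $[0,\alpha_0]$ is stationary, and no two of these nodes change order, up to time $T$. The two propositions therefore show that the worst case waiting time under (A2)--(A4) is
\[
\frac{2L}{\kappa_0}+O(\sqrt L)=\frac{2r}{b^2\pi}\,L+O(\sqrt L),
\]
both for stationarity and for reversal. The leading term does not depend on $\Delta$, and no bound independent of the rank exists.

\section{Maximal Degree Nodes and Maximal Costs}

Comparisons tied to the degree admit bounds that do not involve the rank. We say that $\alpha$ \emph{dominates} $\beta$ if $g(\alpha,\cdot)\ge g(\beta,\cdot)$ a.e.\ and $\delta(\alpha)>\delta(\beta)$.

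\begin{prop}\label{p:nested}
Let (A1)--(A2) hold and let $\alpha$ dominate $\beta$. There is $t^*\in(0,\infty)$ such that $J_t(\alpha)<J_t(\beta)$ for $t<t^*$ and $J_t(\alpha)>J_t(\beta)$ for $t>t^*$. If (A3) also holds, then
\[
t^*<T_\Delta:=\frac{\log\kappa_0-\log\kappa(\Delta)}{\kappa_0-\kappa(\Delta)} .
\]
For all values of $\Delta,\rho,c$, no smaller number can replace $T_\Delta$.
\end{prop}

\begin{pf}
Write $[F]=F(\alpha)-F(\beta)$. Domination gives $[BF]\ge0$ when $F\ge0$, and $[BF]>0$ when $F>0$.

\textit{Step 1 (one crossing).} For the mean paths, $p=\kappa_0v+\dot v=Bv$. Hence $p\ge0$ and
\[
\frac d{dt}\big(e^{\kappa_0t}[v_t]\big)=e^{\kappa_0t}[p_t]>0 .
\]
Since $\int_0^\infty[v_t]dt=0$, there is $t_1\in(0,\infty)$ such that $[v_t]$ is negative before $t_1$ and positive after it. For $t\ge t_1$, \eqref{e:Q2} gives $[J_t]>0$. For $t\le t_1$ we have $c[y]=(\kappa_0+\rho)[v]-[p]<0$. As $v,y\ge0$, it follows that
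\[
\frac d{dt}\big(e^{-\rho t}[J_t]\big)=-m^2e^{-\rho t}\big[v_t^2/c+y_t^2\big]>0\quad\text{on }[0,t_1].
\]
By Proposition~\ref{p:main}(ii), $[J_t]$ is negative somewhere. So it has exactly one zero $t^*\in(0,t_1)$, with the stated signs.

\textit{Step 2 (the bound).} Under (A3), $K1\ge\kappa_0-\sum a_n\Delta^n=\kappa(\Delta)$, so $v\ge\kappa(\Delta)X$. Put $Z_t=e^{\kappa_0t}X_t$ and $\chi=\kappa_0-\kappa(\Delta)$. Then $Z_\tau\ge e^{-\chi(t-\tau)}Z_t$ for $\tau\le t$. Differentiating \eqref{e:row} gives
\[
e^{\kappa_0t}v_t=\kappa_0+B\Big(\kappa_0\int_0^tZ_\tau\,d\tau-Z_t\Big).
\]
The argument of $B$ is at least $\big(\kappa_0(1-e^{-\chi t})/\chi-1\big)Z_t$, which is zero at $t=T_\Delta$. Thus $[v_{T_\Delta}]\ge0$, and $t^*<t_1\le T_\Delta$.

\textit{Step 3 (optimality).} Take $g(\alpha,\beta)=\Delta F(\alpha)F(\beta)$, where $F=0$ on $[0,\eta)$, $F=\eta$ on $[\eta,2\eta)$, and $F=1$ elsewhere. Node $\eta$ dominates the isolated node $0$. By \eqref{e:rank} and \eqref{e:iso}, as $\eta\to0$,
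\[
\frac{J_t(\eta)-J_t(0)}{\eta}\to\frac{2m^2}{c}e^{-\kappa_0t}\big(\kappa(\Delta)e^{-\kappa(\Delta)t}-\kappa_0e^{-\kappa_0t}\big).
\]
The limit is negative for every $t<T_\Delta$. \qed
\end{pf}

For example, on the uniform attachment graphon $g(\alpha,\beta)=1-\max\{\alpha,\beta\}$, each node dominates all nodes to its right, and $\Delta=1/2$. So $J_0$ is strictly increasing in $\alpha$, whereas $J_t$ is strictly decreasing for all $t\ge T_{1/2}$. The node of maximal degree begins as the unique node of minimal cost and ends as the unique node of maximal cost.

Without domination, a late time statement still holds on average. Let $\lambda_{\max}$ be the largest eigenvalue of $g$, and for $x>0$ put
\[
\Theta(x)=\frac1x+\frac{x+\rho}{c+(x+\rho)^2}-\frac1{2x+\rho}.
\]

\begin{prop}\label{p:cov}
Let (A1)--(A2) hold, and suppose that $\delta$ is not a.e.\ constant. Then
\[
\int_0^1\big(\delta(\alpha)-\bar\delta\big)J_t(\alpha)\,d\alpha>0\quad\text{for all }t\ge\Theta(\kappa(\lambda_{\max})).
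\]
For each value of $\lambda_{\max}$ in $(0,1/2]$, the threshold is optimal.
\end{prop}

\begin{pf}
The path $\phi(t)=e^{-xt}$ has $Q_t(\phi,\phi)=H(x)e^{-2xt}$, where
\[
H(x)=\frac{x^2\,(c+(x+\rho)^2)}{c^2\,(2x+\rho)},\qquad\frac{H'}{2H}=\Theta .
\]
The inequality $(c-u)/(c+u)^2\le1/(8u)$, used with $u=(x+\rho)^2$, gives $\Theta'(x)\le(-1+\frac18+\frac12)x^{-2}<0$. So for $t\ge\Theta(\kappa(\lambda_{\max}))$ the function
\[
\Phi_t(\lambda)=H(\kappa(\lambda))e^{-2\kappa(\lambda)t}
\]
is strictly increasing on $[-1,\lambda_{\max}]$.

Let $\mu$ be the spectral measure of $g$ on $L^2([0,1])$ at the vector $1$. It is a probability measure with mean $\bar\delta$, and it is not a point mass. For bounded $F$,
\[
\int\delta F^2-\langle F,gF\rangle=\frac12\iint g(\alpha,\beta)\big(F(\alpha)-F(\beta)\big)^2\ge0 .
\]
Apply this to $F=v_\tau$ and $F=y_\tau$ in \eqref{e:J}. The spectral theorem then gives
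\[
\int_0^1(\delta-\bar\delta)J_t\,d\alpha\ge m^2\int(\lambda-\bar\delta)\,\Phi_t(\lambda)\,\mu(d\lambda)>0 .
\]
The last step is Chebyshev's covariance inequality for $\mu$, which is used in the same way for linear centralities in \cite[Theorem 3.1]{HHT25}.

For optimality, take two disconnected constant blocks of measure $1/2$, with degrees $\lambda_{\max}$ and $\lambda<\lambda_{\max}$. The integral has the sign of $\Phi_t(\lambda_{\max})-\Phi_t(\lambda)$. If $t<\Theta(\kappa(\lambda_{\max}))$, this is negative for $\lambda$ close to $\lambda_{\max}$. \qed
\end{pf}

\begin{remark}
We have used neither the closed form cost nor the degree result of \cite{FGC22}, and two points matter when comparing with that text. Its closed form differs from \eqref{e:J} through the sign given there to $\int_0^\infty e^{(\xi_k+\xi_\ell-\rho)s}ds$, where $\xi_\ell=-\kappa(\lambda_\ell)$. Its degree result assumes $\theta(\lambda_k)+\theta(\lambda_\ell)=\rho/2$, where $\theta=\kappa+\rho/2$, and this cannot hold for eigenvalues below $1$. Proposition~\ref{p:nested} at $t=0$ confirms the relation proposed there between high degree and low cost whenever the nodes are ordered by domination.
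\end{remark}

\section{Conclusion}

In the driftless infinite horizon LQG-GMFG with a common nonzero initial mean and edge density below one, no node keeps a cost advantage over another. On a differentiable graphon, the stationary cost nodes sweep the whole network as time passes. With degrees bounded away from one, the worst case duration of this sweep is proportional to the rank, and we have determined the constant.

These statements concern the order of the values, whose differences decay exponentially in time. They compare the populations resident at the nodes, and do not describe the gain of a single agent who moves while keeping its own state. The size of the second term in the worst case waiting time, and the optimal threshold in Proposition~\ref{p:cov} for $\lambda_{\max}>1/2$, remain open.

\begin{thebibliography}{99}

\bibitem[Aurell et~al.(2022)]{ACL22}
A.~Aurell, R.~Carmona and M.~Lauri\`ere.
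Stochastic graphon games: II. The linear-quadratic case.
\emph{Appl. Math. Optim.}, 85:39, 2022.

\bibitem[Borwein and Erd\'elyi(1995)]{BE95}
P.~Borwein and T.~Erd\'elyi.
\emph{Polynomials and Polynomial Inequalities}.
Springer, 1995.

\bibitem[Caines and Huang(2018)]{CH18}
P.E.~Caines and M.~Huang.
Graphon mean field games and the GMFG equations.
In \emph{Proc. IEEE Conference on Decision and Control}, 4129--4134, 2018.

\bibitem[Caines and Huang(2021)]{CH21}
P.E.~Caines and M.~Huang.
Graphon mean field games and their equations.
\emph{SIAM J. Control Optim.}, 59:4373--4399, 2021.

\bibitem[Cui et~al.(2026)]{CDX26}
D.~Cui, S.~Deng and Y.~Xiang.
Convex ordering for graphon mean-field systems.
arXiv:2608.19576, 2026.

\bibitem[Foguen Tchuendom et~al.(2021)]{FCH21}
R.~Foguen Tchuendom, P.E.~Caines and M.~Huang.
Critical nodes in graphon mean field games.
In \emph{Proc. IEEE Conference on Decision and Control}, 2021.

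\bibitem[Foguen Tchuendom et~al.(2022)]{FGC22}
R.~Foguen Tchuendom, S.~Gao and P.E.~Caines.
Stationary cost nodes in infinite horizon LQG-GMFGs.
arXiv:2207.11343, 2022.

\bibitem[Foguen Tchuendom et~al.(2024)]{FGCH24}
R.~Foguen Tchuendom, S.~Gao, P.E.~Caines and M.~Huang.
Infinite horizon LQG graphon mean field games: explicit Nash values and local minima.
\emph{Systems \& Control Letters}, 2024.

\bibitem[Gao et~al.(2023)]{GCH23}
S.~Gao, P.E.~Caines and M.~Huang.
LQG graphon mean field games: analysis via graphon invariant subspaces.
\emph{IEEE Trans. Automat. Control}, 2023. arXiv:2004.00679.

\bibitem[Higham et~al.(2025)]{HHT25}
D.J.~Higham, F.~Hrobat and F.~Tudisco.
Generalized friendship paradoxes in network science.
arXiv:2511.11742, 2025.

\bibitem[Huang et~al.(2007)]{HCM07}
M.~Huang, P.E.~Caines and R.P.~Malham\'e.
Large-population cost-coupled LQG problems with nonuniform agents: individual-mass behavior and decentralized $\varepsilon$-Nash equilibria.
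\emph{IEEE Trans. Automat. Control}, 52:1560--1571, 2007.

\bibitem[Kalman(1964)]{K64}
R.E.~Kalman.
When is a linear control system optimal?
\emph{J. Basic Engineering}, 86:51--60, 1964.

\bibitem[Lov\'asz(2012)]{L12}
L.~Lov\'asz.
\emph{Large Networks and Graph Limits}.
American Mathematical Society, 2012.

\bibitem[Mhaskar and Saff(1985)]{MS85}
H.N.~Mhaskar and E.B.~Saff.
Where does the sup norm of a weighted polynomial live?
\emph{Constr. Approx.}, 1:71--91, 1985.

\bibitem[Negishi(1960)]{N60}
T.~Negishi.
Welfare economics and existence of an equilibrium for a competitive economy.
\emph{Metroeconomica}, 12:92--97, 1960.

\bibitem[Szeg\H{o}(1975)]{S75}
G.~Szeg\H{o}.
\emph{Orthogonal Polynomials}, 4th edition.
American Mathematical Society, 1975.

\end{thebibliography}

\end{document}
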